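# A Short Proof of the Sample Complexity of AsyncQVI for Discounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we give a short proof of the main theorem of Zeng, Feng and Yin on AsyncQVI, an asynchronous-parallel method that solves discounted Markov decision processes with a generative model and $\mathcal O(|\mathcal S|)$ memory. If update gaps are bounded by $B_1$ and delays by $B_2$, the method finds an $\varepsilon$-optimal policy with probability at least $1-\delta$ from
$$\tilde{\mathcal O}\Big(\frac{B_1+B_2}{(1-\gamma)^5\varepsilon^2}\log\frac1\delta\Big)$$
samples. We keep the algorithm, the assumption and all constants. The proof applies one linear identity twice, first to an optimal policy and then to the returned policy. It needs no auxiliary iteration and no convergence theorem for asynchronous contractions. Its only outside tool is Hoeffding's inequality.

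## 1 Introduction

Large Markov decision processes are often solved by many computing agents that share a memory. In an asynchronous (async) parallel method the agents never wait for one another, so they may compute with outdated values. When the model can only be sampled, an analysis must control delay and sampling error together. It must also show that accurate values come with an accurate policy.

We consider a Discounted Markov Decision Process (DMDP) $(\mathcal S,\mathcal A,\mathrm P,\mathrm r,\gamma)$ with finite state and action sets and $\gamma\in(0,1)$. Taking action $a$ in state $i$ leads to state $j$ with probability $p_{ij}^a$ and earns $r_{ij}^a\in[0,1]$. A policy $\pi:\mathcal S\to\mathcal A$ has values
$$v_i^\pi:=\mathbb E^\pi\Big[\sum_{t\ge0}\gamma^t r^{a_t}_{s_ts_{t+1}}\,\Big|\,s_0=i\Big].$$
We fix an optimal policy $\pi^*$, so that $\mathbf v^*:=\mathbf v^{\pi^*}\ge\mathbf v^\pi$ for every $\pi$ (Puterman, 2014). We call $\pi$ *$\varepsilon$-optimal* when $\|\mathbf v^*-\mathbf v^\pi\|_\infty\le\varepsilon$. The learner sees $\mathrm P$ and $\mathrm r$ only through a *generative model*: each call $\mathtt{GM}(i,a)$ draws a fresh next state and its reward.

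For this setting, Zeng, Feng and Yin (2020) introduced AsyncQVI and proved that it returns an $\varepsilon$-optimal policy (their Theorem 4.6). Their proof couples a table of sampled Q-values to a table computed with exact expectations. It then runs three inductions: one for the convergence of the exact table, one for the distance between the tables, and one for the policy.

In this paper, we work with the vector that the algorithm stores. This vector only increases, so a delayed copy lies between two of its true iterates. The earlier iterate gives $\mathbf v^*-\varepsilon\mathbf 1\le\mathbf v$ at termination. The later one gives $\mathbf v\le\mathbf v^\pi$. Each inequality takes a few lines, and together they are the theorem.

**Notation** Vectors are in boldface and are compared componentwise. We put $\mathbf p_i^a:=(p_{ij}^a)_{j\in\mathcal S}$, $\bar r_i^a:=\sum_jp_{ij}^ar_{ij}^a$, and
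$$H:=\frac1{1-\gamma},\qquad \eta:=\frac{(1-\gamma)\varepsilon}{4}.$$
Logarithms are natural, and $\tilde{\mathcal O}$ hides logarithmic factors.

## 2 Related Works

Partial asynchronism, and the practice of measuring progress over windows of iterations, go back to Bertsekas and Tsitsiklis (1989). Feyzmahdavian and Johansson (2014, 2021) derived rates for async contractions from scalar inequalities with delays. The analysis of Zeng et al. (2020) refines the 2014 result, and it is the only earlier proof of their theorem that we know. Table 1 compares it with ours.

**Table 1: Ingredients Of The Two Proofs.**

| Task | Zeng et al. (2020) | This Paper |
|---|---|---|
| Sequences analyzed | Two coupled Q-tables | The stored vector $\mathbf v$ |
| Sampling error | Separate bounds for rewards and values (Lemma B.2) | One bound |
| Asynchronism | Rate theorem by a staircase induction (Proposition 3.2, Theorem A.1) | One scalar recursion |
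| Error accumulation | Induction on the coupling (Proposition 4.4) | The same recursion |
| Policy | Policy operators, a limit argument and a three-case induction (Appendix C) | The last write at one state |

The devices we use have precedents. Shifting estimates downward and letting values only increase, in order to obtain $\mathbf v\le\mathbf v^\pi$, is the monotonicity technique of Sidford et al. (2018a,b). Tian, Young and Sutton (2022, Theorems 1 and 2) bound an increasing value iteration from below by following only the updates of optimal actions. Their setting has exact expectations and no delays, and our Proposition 4.4 adapts their argument. Chen, Lu and Zhang (2026, Section 3.2) certify the policy of a synchronous method by inspecting the iteration at which each running maximum is attained. Our last-write step is a one-state form of that idea.

What we add is the observation that these two arguments absorb delays and sampling error with no further work, and that both follow from one identity. This also removes the operator lemmas used in those works, and the convergence step needs no preliminary bound $\mathbf v\le\mathbf v^*$.

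## 3 Preliminaries

In this section, we record two standard facts and the model of asynchronism.

### 3.1 Q-values and Sample Averages

For a policy $\sigma$, define
$$Q^\sigma_{i,a}:=\bar r_i^a+\gamma\,{\mathbf p_i^a}^{\top}\mathbf v^\sigma,\tag{1}$$
and write $\mathbf Q^*:=\mathbf Q^{\pi^*}$. Conditioning on the first transition gives $v_i^\sigma=Q^\sigma_{i,\sigma_i}$, and clearly $0\le v_i^\sigma\le H$.

Hoeffding's inequality (Hoeffding, 1963) states that the average $Y$ of $K$ independent random variables with values in $[0,H]$ satisfies
$$\mathbb P\big[\,|Y-\mathbb EY|\ge\eta\,\big]\le2\exp(-2K\eta^2/H^2).\tag{2}$$

### 3.2 Asynchronous-Parallel Updates

The agents share a vector $\mathbf v$ and a policy $\pi$. Let $\mathbf v(t)$ and $\pi(t)$ be their contents after $t$ iterations. Iteration $t=0,1,\dots$ treats a pair $(i_t,a_t)$ using a copy $\hat{\mathbf v}(t)$, whose entries $\hat v_j(t)=v_j(\tau_j(t))$ may be outdated.

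**Assumption 3.1** (Partial Asynchronism). There are positive integers $B_1,B_2$ such that:

(a) every state-action pair is treated at least once in any $B_1$ consecutive iterations;

(b) $t-B_2<\tau_j(t)\le t$ for all $j$ and $t$.

We write $B:=B_1+B_2-1$.

## 4 AsyncQVI: A Direct Analysis

In this section, we recall the algorithm of Zeng et al. (2020) and state its guarantees.

> **Algorithm 1: AsyncQVI**
>
> **Input:** $\varepsilon\in(0,H)$, $\delta\in(0,1)$, $L$, $K$.
>
> **Shared variables:** $\mathbf v\gets\mathbf 0$, an arbitrary policy $\pi$, $t\gets0$.
>
> While $t<L$, each agent asynchronously repeats:
> 1. Choose $(i_t,a_t)$ and copy $\hat{\mathbf v}\gets\mathbf v$.
> 2. Draw $(s'_1,r_1),\dots,(s'_K,r_K)$ from $\mathtt{GM}(i_t,a_t)$.
> 3. Set $q\gets\frac1K\sum_{k=1}^K\big(r_k+\gamma\hat v_{s'_k}\big)-\eta$.
> 4. If $q>v_{i_t}$, write $v_{i_t}\gets q$ and $\pi_{i_t}\gets a_t$.
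> 5. Set $t\gets t+1$.
>
> **Return** $\pi(L)$.

As in the original analysis, Step 4 is treated as atomic, and the samples of iteration $t$ are independent draws from $\mathtt{GM}(i_t,a_t)$ conditionally on $(i_t,a_t,\hat{\mathbf v}(t))$.

Let $q(t)$ be the estimate computed at iteration $t$, and set $\mathbf v(t):=\mathbf 0$ for $t<0$. By Step 4, $\mathbf v(t)$ is nondecreasing in $t$ and $v_{i_t}(t+1)\ge q(t)$. Hence Assumption 3.1(b) gives
$$\mathbf v(t-B_2+1)\le\hat{\mathbf v}(t)\le\mathbf v(t).\tag{3}$$
This is all we need to know about the delays.

**Remark 4.1** (No Q-table). The original proof represents the algorithm by a table whose entry $Q_{i_t,a_t}$ is overwritten with $q(t)$, and it uses $v_i=\max_aQ_{i,a}$. That equality can fail, because a table entry can decrease while $v_i$ cannot. With one state, one action and zero reward, the first iteration gives $Q=-\eta$ and $v=0$. Our proof concerns Algorithm 1 itself and does not use the equality.

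**Remark 4.2** (Coordinate Selection). The policy guarantee below uses Assumption 3.1(a) only for the $|\mathcal S|$ pairs $(i,\pi_i^*)$.

### 4.1 Convergence Analysis

We first compare each estimate with the Q-value of an arbitrary policy. The proofs for this subsection are in Appendix A.

**Proposition 4.3** (Error Identity). *Let $K=\lceil 8H^4\varepsilon^{-2}\log(4L/\delta)\rceil$. On an event $\mathcal E$ of probability at least $1-\delta/2$, there are numbers $\xi(t)\in[0,2\eta]$ such that*
$$Q^\sigma_{i_t,a_t}-q(t)=\gamma\,{\mathbf p_{i_t}^{a_t}}^{\top}\big(\mathbf v^\sigma-\hat{\mathbf v}(t)\big)+\xi(t)\tag{4}$$
*for all $0\le t<L$ and all policies $\sigma$.*

Neither $\mathcal E$ nor $\xi(t)$ depends on $\sigma$, so we may choose $\sigma$ after seeing the whole run. The first choice is $\sigma=\pi^*$. It controls the signed error
$$e(t):=\max_i\big(v_i^*-v_i(t)\big)\le H.$$

**Proposition 4.4** (Linear Convergence). *Under Assumption 3.1, on $\mathcal E$,*
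$$e(t)\le\gamma\,e(t-B)+2\eta\qquad\text{for all }B_1\le t\le L.\tag{5}$$

### 4.2 $\varepsilon$-optimal Policy

The second choice is $\sigma=\pi(L)$. If the stored values exceeded the values of this policy anywhere, Eq. (4) would make the largest excess at most $\gamma$ times itself. Together with Eq. (5), this yields Theorem 4.6 of Zeng et al. (2020). The proof is in Appendix B.

**Theorem 4.5.** *Let Assumption 3.1 hold, let $\varepsilon\in(0,(1-\gamma)^{-1})$ and $\delta\in(0,1)$, and take*
$$L=\Big\lceil2B_1+\frac{B_1+B_2-1}{1-\gamma}\log\frac{2}{(1-\gamma)\varepsilon}\Big\rceil,\qquad K=\Big\lceil\frac{8}{(1-\gamma)^4\varepsilon^2}\log\frac{4L}{\delta}\Big\rceil.$$
*Then, with probability at least $1-\delta$, the policy $\pi$ returned by AsyncQVI is $\varepsilon$-optimal. More precisely, on $\mathcal E$,*
$$\mathbf v^*-\varepsilon\mathbf 1\le\mathbf v(L)\le\mathbf v^\pi\le\mathbf v^*.\tag{6}$$

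Multiplying $K$ by $L$ gives the sample complexity.

**Corollary 4.6** (Sample Complexity). *Under Assumption 3.1, AsyncQVI needs*
$$\tilde{\mathcal O}\Big(\frac{B_1+B_2}{(1-\gamma)^5\varepsilon^2}\log\frac1\delta\Big)$$
*samples to find an $\varepsilon$-optimal policy with probability at least $1-\delta$.*

The original proof passes through the accuracy of the values and Q-values (Zeng et al., 2020, Theorem 4.5). Here that accuracy is a by-product; see Appendix C.

**Corollary 4.7** (Q-value Accuracy). *In the setting of Theorem 4.5, let $Q_{i,a}(L)$ be the last estimate $q(u)$, $u<L$, computed for $(i,a)$. On $\mathcal E$, we have $\|\mathbf v^*-\mathbf v(L)\|_\infty\le\varepsilon$ and $\|\mathbf Q^*-\mathbf Q(L)\|_\infty\le\varepsilon$.*

## 5 Conclusions and Future Work

We have proved the guarantee for AsyncQVI, with its original parameters, from one identity and the fact that the stored values only increase. The sample bound remains a factor $(1-\gamma)^{-2}$ above the optimal rate (Sidford et al., 2018a) when $B_1+B_2=\mathcal O(|\mathcal S||\mathcal A|)$. Randomness enters Eq. (4) only through the estimate of $\xi(t)$, so it is natural to ask how much of this factor a variance-sensitive estimate can remove with $\mathcal O(|\mathcal S|)$ memory.

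## References

Bertsekas, D. P. and Tsitsiklis, J. N. (1989). *Parallel and Distributed Computation: Numerical Methods*. Prentice Hall.

Chen, Z., Lu, C., and Zhang, Z. (2026). Optimal model-free sample complexity for time-homogeneous MDPs. arXiv:2612.20059.

Feyzmahdavian, H. R. and Johansson, M. (2014). On the convergence rates of asynchronous iterations. In *IEEE Conference on Decision and Control*.

Feyzmahdavian, H. R. and Johansson, M. (2021). Asynchronous iterations in optimization: New sequence results and sharper algorithmic guarantees. arXiv:2109.04522.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30.

Puterman, M. L. (2014). *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley.

Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018a). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. In *NeurIPS*. arXiv:1806.01492.

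Sidford, A., Wang, M., Wu, X., and Ye, Y. (2018b). Variance reduced value iteration and faster algorithms for solving Markov decision processes. In *SODA*. arXiv:1710.09988.

Tian, T., Young, K., and Sutton, R. S. (2022). Doubly-asynchronous value iteration: Making value iteration asynchronous in actions. In *NeurIPS*. arXiv:2207.01613.

Zeng, Y., Feng, F., and Yin, W. (2020). AsyncQVI: Asynchronous-parallel Q-value iteration for discounted Markov decision processes with near-optimal sample complexity. In *AISTATS*. arXiv:1812.00885.

---

# Supplementary Material

## A Missing Proofs from Section 4.1

*Proof of Proposition 4.3.* Since $1+\gamma H=H$, an estimate computed from entries in $[0,H]$ is at most $H$. So the entries of $\mathbf v$, which start at $0$ and only increase, stay in $[0,H]$.

Conditionally on $(i_t,a_t,\hat{\mathbf v}(t))$, the number $q(t)+\eta$ is therefore an average of $K$ independent variables in $[0,H]$ with mean
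$$m(t):=\bar r_{i_t}^{a_t}+\gamma\,{\mathbf p_{i_t}^{a_t}}^{\top}\hat{\mathbf v}(t).$$
Put $\xi(t):=m(t)-q(t)$. By Eq. (2),
$$\mathbb P\big[\xi(t)\notin[0,2\eta]\big]\le2\exp\Big(-\frac{K\varepsilon^2}{8H^4}\Big)\le\frac{\delta}{2L}.$$
Let $\mathcal E$ be the event that $\xi(t)\in[0,2\eta]$ for all $0\le t<L$. A union bound gives $\mathbb P[\mathcal E]\ge1-\delta/2$. Subtracting $q(t)=m(t)-\xi(t)$ from Eq. (1) gives Eq. (4). ∎

*Proof of Proposition 4.4.* Fix a state $i$ and let $a=\pi_i^*$. By Assumption 3.1(a), the pair $(i,a)$ is treated at some iteration $u$ with $t-B_1\le u<t$. Then $v_i(t)\ge q(u)$, and Eq. (3) gives $\hat{\mathbf v}(u)\ge\mathbf v(t-B)$. By Eq. (4) with $\sigma=\pi^*$,
$$v_i^*-v_i(t)\le Q^*_{i,a}-q(u)\le\gamma\,{\mathbf p_i^a}^{\top}\big(\mathbf v^*-\mathbf v(t-B)\big)+2\eta\le\gamma\,e(t-B)+2\eta.$$
Take the maximum over $i$. ∎

## B Missing Proof of Theorem 4.5

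We prove Eq. (6) on $\mathcal E$. Its last inequality is the optimality of $\pi^*$.

*First inequality.* Let $n:=\lceil H\log(2H/\varepsilon)\rceil\ge1$. Then $L-(n-1)B\ge B_1$ and $\gamma^n\le\exp(-n/H)\le\varepsilon/(2H)$. Applying Eq. (5) at $t=L,L-B,\dots,L-(n-1)B$ gives
$$e(L)\le\gamma\,e(L-B)+2\eta\le\dots\le\gamma^nH+\frac{2\eta}{1-\gamma}\le\frac\varepsilon2+\frac\varepsilon2.\tag{7}$$

*Second inequality.* Let $D:=\max_j\big(v_j(L)-v_j^\pi\big)$ be attained at $i$, and suppose that $D>0$. Then $v_i(L)>0$, so state $i$ has been written to. At its last write $u<L$, we have $i_u=i$, $a_u=\pi_i$ and $q(u)=v_i(L)$. Also $\hat{\mathbf v}(u)\le\mathbf v(L)$ by Eq. (3). By Eq. (4) with $\sigma=\pi$,
$$D=q(u)-Q^\pi_{i,\pi_i}\le\gamma\,{\mathbf p_i^{\pi_i}}^{\top}\big(\mathbf v(L)-\mathbf v^\pi\big)\le\gamma D,$$
which is impossible. Hence $\mathbf v(L)\le\mathbf v^\pi$. ∎

## C Missing Proof of Corollary 4.7

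The bound on $\mathbf v(L)$ is part of Eq. (6). The last iteration $u<L$ that treats $(i,a)$ satisfies $u\ge L-B_1$, so Eqs. (3) and (6) give $\mathbf v(L-B)\le\hat{\mathbf v}(u)\le\mathbf v^*$. By Eq. (4) with $\sigma=\pi^*$ and Eq. (7),
$$0\le Q^*_{i,a}-q(u)\le\gamma\,e(L-B)+2\eta\le\varepsilon.\qquad∎$$
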